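# Supervised Learning from a Shuffled Markov Process: Near-Minimax Temporal Difference Regression in the Gaussian Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Pan, Wen, Xiao and Torr proposed treating a supervised dataset as a Markov reward process (MRP) and fitting it by temporal difference (TD) learning. Their efficiency guarantee needs a transition matrix matched to the noise covariance. An ordinary dataset records neither that covariance nor the order in which its examples arose.

**Objectives:** We ask how much the MRP view can gain over ordinary least squares (OLS) when only the unordered examples are available.

**Methods:** We study linear regression in fixed dimension $d$. The features and the noise are independent stationary Gaussian autoregressions with a common relaxation time $\tau=n^\theta$, $0<\theta<1$, and the $n$ examples are shuffled. We bound all estimators from below by a regeneration argument. We also analyze an expected TD update whose chain joins examples with similar features and similar current residuals.

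**Results:** In this model the minimax squared error is, up to logarithmic factors,
$$\max\{n^{-1},\ \min(\tau/n,\ \tau^{-(d+1)/2})\},$$
whereas OLS has error of order $\tau/n$. The TD algorithm attains the displayed rate without knowing the dynamics or $\tau$. For $\theta<2/(d+3)$, no estimator improves even the leading constant of OLS. For $\theta>2/(d+3)$, TD gains a power of $n$. For $\theta\ge 2/(d+1)$, it reaches the rate $1/n$, which is optimal even with time stamps. For $2/(d+3)<\theta<2/d$, every estimator linear in the labels loses a power of $n$.

**Conclusions:** In this model the value of the MRP view has a sharp threshold, and the learner can choose between the two views from the data.

## 1 Introduction

Pan et al. [1] recast supervised learning as policy evaluation. Examples become states, labels become values, and the learner chooses a Markov chain on the examples along which TD [2] bootstraps. For a reversible chain with transition matrix $P$ and diagonal matrix of stationary probabilities $D$, they prove that TD is the best linear unbiased estimator if the noise covariance is proportional to $(D(I-\gamma P))^{-1}$.

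This leaves open where $P$ should come from. Their experiments use the true covariance, a uniform matrix, or a heuristic similarity between labels, and they leave the choice between the MRP and i.i.d. views to the user's belief. The question behind their proposal is therefore still unanswered. If a dataset really was produced by a Markov process but arrives as an unordered collection, can TD, or any other method, profit from that fact?

Earlier work treats neighbouring problems. When the order is known, generalized least squares (GLS) is classical [3], and Bresler et al. [4] relate the minimax error of Markovian regression to the mixing time. Huang and Schneider [5] give algorithms for learning dynamics from unordered states. In the broken sample problem, the pairing between two samples is hidden, and sharp thresholds are known for detecting dependence [6] and for recovering the pairing [7]. Shuffled regression hides which label belongs to which feature vector [8, 9], and Burman et al. [10] additionally hide the locations of dependent errors. In our problem every label stays with its features and only time is lost. We know of no earlier minimax rate for it.

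We determine that rate, up to logarithmic factors, for Gaussian autoregressive features and noise in fixed dimension with a common relaxation time. Section 3 gives the model and a TD algorithm that builds its own chain. Section 4 shows that the problem has three phases and that the algorithm attains the optimal power of $n$ in each. It also identifies a range in which the chain has to depend on the labels. Section 5 presents the two analyses: a regeneration inequality that bounds the information surviving a shuffle, and a convergence theorem for the TD update. Detailed proofs are in Appendix A.

## 2 Background

### 2.1 Regression with Correlated Noise

Let $y=Xw^*+\epsilon$, where $X\in\mathbb R^{n\times d}$ has rows $x_i^\top$ and $\epsilon$ has covariance $C$. The OLS estimator is $w_{LS}=(X^\top X)^{-1}X^\top y$, and it does not depend on the order of the rows. The GLS estimator $(X^\top C^{-1}X)^{-1}X^\top C^{-1}y$ requires knowing which examples are correlated with which.

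### 2.2 TD Learning on a Dataset

For a transition $i\to j$ and a discount $\gamma$, the rule of [1] moves $x_i^\top w$ toward the target $y_i-\gamma y_j+\gamma x_j^\top w$. Averaging over stationary transitions gives the projected expected update
$$w\leftarrow \Pi_{\mathcal W}\big(w+\alpha\,\bar g(w)\big),\qquad \bar g(w)=X^\top D(I-\gamma P)(y-Xw),\tag{1}$$
where $\Pi_{\mathcal W}$ is the projection onto a compact convex set. For $\gamma=0$, the zero of $\bar g$ is $w_{LS}$. If $P$ and $\gamma$ depend only on $X$, the zero of $\bar g$ is linear in $y$ whenever it is unique.

## 3 Shuffled MRP Data and Residual-Neighbour TD Learning

**Data.** The examples come from a single trajectory.

**Assumption 3.1.** Fix $d\ge1$, $\theta\in[0,1)$ and $0<c_0\le C_0$, and let $\tau=n^\theta$. The features $x_t\sim N(0,I_d)$ and the noise $\epsilon_t\sim N(0,1)$ are independent stationary Gaussian Markov chains with
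$$\mathbb E[x_{t+1}\mid x_t]=Mx_t,\qquad \mathbb E[\epsilon_{t+1}\mid\epsilon_t]=\rho\,\epsilon_t,$$
where $\rho\ge0$ and
$$\|M\|\le 1-c_0/\tau,\qquad \|I-M\|\le C_0/\tau,\qquad c_0/\tau\le 1-\rho\le C_0/\tau .$$
The labels are $y_t=x_t^\top w^*+\epsilon_t$. The learner receives the pairs $(x_t,y_t)$, $1\le t\le n$, in uniformly random order.

Sampling fixed Ornstein–Uhlenbeck processes at time intervals $1/\tau$ gives such data. The feature chain need not be reversible. We write
$$R(\hat w)=\sup_{w^*\in\mathbb R^d}\mathbb E|\hat w-w^*|^2,\qquad R^*=\inf_{\hat w}R(\hat w).$$
The infimum ranges over all estimators, including those that know $M$ and $\rho$.

Throughout, $m=d+1$, $\Lambda=\log n$, and $n$ is large. Constants $c>0$ and those in $\lesssim$ and $\asymp$ depend only on $d,\theta,c_0,C_0$. For symmetric matrices these symbols refer to the positive semidefinite order.

**The chain.** Given $w$, represent example $i$ by $\hat z_i(w)=(x_i,\ y_i-x_i^\top w)\in\mathbb R^m$. For a bandwidth $r$, set
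$$P_{ij}=\frac1n\exp\Big(-\frac{|\hat z_i(w)-\hat z_j(w)|^2}{2r^2}\Big)\quad(i\ne j),\qquad P_{ii}=1-\sum_{j\ne i}P_{ij}.\tag{2}$$
This chain is ergodic and symmetric, so $D=I/n$. It refines the label-similarity chains of [1] by comparing residuals and features. Kernel sums over residual differences also appear in minimum error entropy learning [11].

**The bandwidth.** We look for the smallest scale at which the data are clumped. Put
$$\kappa_0(z)=\big(|z|^4-2(m+2)|z|^2+m(m+2)\big)e^{-|z|^2/2},\qquad T_r(w)=\sum_{i<j}\kappa_0\Big(\frac{\hat z_i(w)-\hat z_j(w)}r\Big).$$
The function $\kappa_0$ is obtained by applying the Laplacian twice to $e^{-|z|^2/2}$. Let $\mathcal R$ be the set of integer powers of $2$ in $[n^{-1},n^{-1/(m+2)}]$.

**Algorithm 1 (Residual-neighbour TD).**

1. Compute $w_{LS}$. If $T_r(w_{LS})<n$ for every $r\in\mathcal R$, return $w_{LS}$, which is TD with $\gamma=0$.
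2. Otherwise let $r$ be the least element of $\mathcal R$ with $T_r(w_{LS})\ge n$. Set $\gamma=n/(n+r^3)$ and $\alpha=n/(\gamma r^2\Lambda)$. Let $\mathcal W$ be the closed ball about $w_{LS}$ of radius $\min\{1,\Lambda/(r\sqrt n)\}$.
3. Starting from $w_{LS}$, apply (1) $\lceil\Lambda^3\rceil$ times, rebuilding (2) from the current $w$ at each step. Return the last iterate.

We call the output $w_{TD}$. The algorithm uses $O(n^2\Lambda^3)$ operations and has no input other than the dataset.

## 4 MRP v.s. I.I.D. Without Time Stamps

### 4.1 Statistical Efficiency

OLS behaves as if it had only $n/\tau$ examples.

**Proposition 4.1 (Risk of OLS).** Under Assumption 3.1, $\Omega=\operatorname{Cov}(X^\top\epsilon)$ satisfies $\Omega\asymp n\tau I$, and
$$R(w_{LS})=(1+o(1))\,n^{-2}\operatorname{tr}\Omega\asymp\tau/n .$$

**Theorem 4.2 (Minimax rate).** Let Assumption 3.1 hold with $0<\theta<1$, and put
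$$\psi_n=\max\{n^{-1},\ \min(\tau/n,\ \tau^{-(d+1)/2})\}.$$
Then
$$\psi_n\,\Lambda^{-4d-9}\ \lesssim\ R^*\ \le\ R(w_{TD})\ \lesssim\ \psi_n .$$
If $\theta<2/(d+3)$, then $R(w_{LS})/R^*\to1$ and $R(w_{TD})/R^*\to1$. If $\theta\ge2/(d+1)$, then $R^*\asymp R(w_{TD})\asymp1/n$.

The theorem follows from Theorems 5.3 and 5.6. Table 1 lists its three phases.

*Table 1: Orders of the risk for $\tau=n^\theta$. The last row occurs when $d\ge2$.*

| Range | OLS | Algorithm 1 | Optimality of Algorithm 1 |
|---|---|---|---|
| $0<\theta<\frac2{d+3}$ | $\tau/n$ | $\tau/n$ | including the constant |
| $\frac2{d+3}\le\theta<\frac2{d+1}$ | $\tau/n$ | $O(\tau^{-(d+1)/2})$ | up to logarithms |
| $\frac2{d+1}\le\theta<1$ | $\tau/n$ | $1/n$ | up to a constant |

**Remark 1.** The minimax rate is not monotone in the strength of dependence. It is worst at $\theta=2/(d+3)$, where $\psi_n=n^{-(d+1)/(d+3)}$, and then improves while OLS continues to deteriorate. For $d=3$ and $\tau=n^{0.9}$, OLS has risk of order $n^{-0.1}$ and Algorithm 1 has risk of order $n^{-1}$.

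**Remark 2.** Informally, the steps of $(x_t,\epsilon_t)$ have length about $\tau^{-1/2}$, so the data occupy a region made of about $\tau^{(d+1)/2}$ step-sized cells. Consecutive examples form small clumps, and an error in $w$ shears these clumps. Each occupied cell supplies about one unit of information on the shear, however often it is visited. This adds $\min(n,\tau^{(d+1)/2})$ to the information $n/\tau$ used by OLS.

### 4.2 What the Chain Must Use

The efficiency analysis of [1] compares estimators that are linear in the labels. On shuffled data that class can be too small.

**Theorem 4.3 (Linear estimators).** Under Assumption 3.1, every estimator of the form $\hat w=\sum_i c_i(X)y_i$, computed from the shuffled data, satisfies
$$R(\hat w)\gtrsim\big(n/\tau+\tau^{d/2}\Lambda^{4d+5}\big)^{-1}.$$

Hence, for $2/(d+3)<\theta<\min(1,2/d)$, the TD solution of every chain designed from the features alone is worse than Algorithm 1 by a power of $n$. This includes non-reversible chains.

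In the middle phase the gain is obtained although almost all of the order is lost.

**Proposition 4.4 (Unrecoverable order).** Under Assumption 3.1, consider any rule that uses the dataset, $w^*$, $M$ and $\rho$ to guess the predecessor of each example. Its expected number of correct guesses is $O(\tau^{(d+1)/2}\Lambda^{4d+5})$. This is $o(n)$ when $\theta<2/(d+1)$.

## 5 Information and Convergence Analysis

### 5.1 Information Left After Shuffling

For a chain $(z_t)$, let $\mathcal D$ be the $\sigma$-field generated by the multiset $\{z_1,\dots,z_n\}$. Let $\mathcal F_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and the ordered future $z_{t+1},z_{t+2},\dots$. Then $\mathcal D\subset\mathcal F_t$ for $t<n$.

The first lemma needs neither Gaussianity nor a bound on the mixing time. Its proof uses the splitting construction of Nummelin and of Athreya and Ney [12, 13], and the exchangeability of excursions, as in Diaconis and Freedman [14].

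**Lemma 5.1 (Regeneration).** Let $(z_t)_{t\ge1}$ be a stationary Markov chain on $\mathbb R^k$ such that $(z_1,z_2)$ has a positive density $\mu(u,v)$. Take finitely many boxes $Q_b=U_b\times U_b'$ and constants $a_b>0$ with $\sum_ba_b\mathbf 1_{Q_b}\le\mu$. Let $f_b$ be bounded, vanish outside $Q_b$, and satisfy $\int f_b(u,v)\,du=0$ for all $v$. Put $\phi=\sum_ba_bf_b/\mu$.

Then, on an enlarged probability space, there are variables $V_t$ with
$$\mathbb E[V_t\mid\mathcal F_t]=\mathbb E[\phi(z_t,z_{t+1})\mid\mathcal F_t],\qquad \sum_{t<n}\mathbb EV_t^2\le(2+\log n)\sum_b\|f_b\|_\infty^2 .$$
If also $\int f_b(u,v)\,dv=0$ for all $u$ and $b$, then
$$\Big\|\,\mathbb E\Big[\sum_{t<n}\phi(z_t,z_{t+1})\,\Big|\,\mathcal D\Big]\Big\|_2^2\le(2+\log n)\sum_b\|f_b\|_\infty^2 .$$

Derivatives of the pair density can be put in this form.

**Lemma 5.2 (Localization).** Under Assumption 3.1, let $z_t$ be $x_t$ (with $k=d$) or $(x_t,\epsilon_t)$ (with $k=m$). Let $\mathcal L$ be a constant-coefficient linear combination of either

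- (a) the derivatives $\partial_{u_i}$, with coefficients $O(\tau^{-1/2})$, or
- (b) the derivatives $\partial_{u_i}\partial_{v_j}$, with coefficients $O(\tau^{-1})$.

Then $\mathcal L\mu/\mu$ is within $1/n$ in $L^2(\mu)$ of a function $\phi$ as in Lemma 5.1, with $O(\tau^{k/2}\Lambda^{4k})$ boxes and $\|f_b\|_\infty\lesssim\Lambda^2$. In case (b), both integrals of $f_b$ vanish.

Up to two boundary terms, the score of the ordered data is a linear function of the OLS statistic $X^\top\epsilon$ plus a sum of terms of type (b). This gives the lower bound.

**Theorem 5.3 (Lower bound).** Under Assumption 3.1, $R^*\gtrsim1/n$, and this remains true if the order is revealed. For shuffled data there is a constant $C_1$ such that
$$R^*\ge\operatorname{tr}\Big[\big(n^2\Omega^{-1}+C_1\tau^{m/2}\Lambda^{4m+5}I\big)^{-1}\Big].$$
In particular, $R(w_{LS})/R^*\to1$ for $0\le\theta<2/(d+3)$.

The case $\theta=0$ covers fixed $M$ and $\rho$. There OLS is asymptotically minimax on shuffled data, however large the advantage of GLS would be with time stamps.

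### 5.2 Convergence of the Expected Update

For $z=(\xi,\eta)\in\mathbb R^d\times\mathbb R$, let $\kappa_1(z)=\xi\,\eta\,e^{-|z|^2/2}\in\mathbb R^d$. Since $1-\gamma=\gamma r^3/n$, substituting (2) into (1) gives
$$\alpha\,\bar g(w)=\frac{F_r(w)}{n\Lambda},\qquad F_r(w)=\sum_{i<j}\kappa_1\Big(\frac{\hat z_i(w)-\hat z_j(w)}r\Big)+rX^\top(y-Xw).\tag{3}$$
In the next two lemmas, Assumption 3.1 holds, $r\in\mathcal R$, and $\beta=r^2\tau$. Thus $\beta\asymp1$ means that the bandwidth matches the step length.

**Lemma 5.4 (Means).** Let $|w-w^*|\le2$.

- (a) $\mathbb ET_r(w)\lesssim n\beta$, and $\mathbb ET_r(w)\gtrsim n\beta$ when $\beta\ge1$.
- (b) If $\beta$ lies in a fixed compact subset of $(0,\infty)$, then $\mathbb EF_r(w)=-nH(w)(w-w^*)$ for a symmetric matrix $H(w)\asymp I$. The constants may depend on that subset.

**Lemma 5.5 (Fluctuations).** Fix $A>0$. If $\beta\le A$, then, with a constant depending also on $A$,
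$$\mathbb E\sup_{|w-w^*|\le2}\Big(|T_r(w)-\mathbb ET_r(w)|^2+|F_r(w)-\mathbb EF_r(w)|^2\Big)\lesssim n\beta+n^2r^m .$$

When $\beta\asymp1$, the mean update contracts toward $w^*$ with slope of order $n$, and its noise has variance $O(n+n^2\tau^{-m/2})$. Controlling the choice of bandwidth then yields the upper bound.

**Theorem 5.6 (Risk of Algorithm 1).** Let Assumption 3.1 hold. If $0<\theta<2/(d+3)$, then $R(w_{TD})=(1+o(1))R(w_{LS})$. If $2/(d+3)\le\theta<1$, then $R(w_{TD})\lesssim n^{-1}+\tau^{-(d+1)/2}$.

## 6 Conclusion

For shuffled Gaussian autoregressive data in fixed dimension, the MRP view starts to pay when the relaxation time passes $n^{2/(d+3)}$. For smaller powers of $n$, OLS cannot be improved to first order. For larger powers, TD on a chain built from features and residuals gains a power of $n$ and is minimax up to logarithms, without being told the covariance or the order.

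**Future work and limitations.** The theorems assume a linear model, Gaussian dynamics, fixed dimension and one time scale. A logarithmic gap remains in the middle phase. We analyze the expected update, which has quadratic cost per step, and we report no experiments. Sampled updates, nonlinear links and growing dimension are not covered. Lemma 5.1 holds for general chains and may help with such extensions.

## A Proofs

We index examples by their true times, since OLS and Algorithm 1 do not depend on the order. Their errors also do not depend on $w^*$.

Write $N$ for the autoregression matrix of the Gaussian chain under discussion, so that $N=M$ or $N=M\oplus\rho$. Both $N$ and $N^\top$, which governs the reversed chain, satisfy the bounds imposed on $M$. Consequently, for integers $g\ge1$,
$$2I-N^g-(N^g)^\top\asymp\frac{\min(g,\tau)}\tau I,\qquad I-N^g(N^g)^\top\asymp\frac{\min(g,\tau)}\tau I .\tag{4}$$
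The lower bounds use $\|N^g\|\le e^{-c_0g/\tau}$, and the upper bounds use $\|I-N^g\|\le\min(2,C_0g/\tau)$.

For real weights $c_t$, put $W_t=\sum_{s=t}^n\rho^{s-t}c_s$. Summation by parts gives, for any sequence $(h_t)$,
$$\sum_{t\le n}c_th_t=W_1h_1+\sum_{t<n}W_{t+1}(h_{t+1}-\rho h_t).\tag{5}$$
If the weights depend only on $X$, it follows that
$$\mathbb E\Big(\sum_tc_t\epsilon_t\Big)^2=\mathbb EW_1^2+(1-\rho^2)\sum_{t<n}\mathbb EW_{t+1}^2 .\tag{6}$$

### A.1 Proof of Proposition 4.1

Since $\|C\|\lesssim\tau$, we have $\Omega=\mathbb E[X^\top CX]\lesssim n\tau I$. For the reverse bound, take a unit vector $e$ and $c_t=e^\top x_t$ in (6). Then
$$\mathbb E[W_t\mid x_t]=e^\top(I-\rho M)^{-1}\big(I-(\rho M)^{n-t+1}\big)x_t .$$
For $t\le n/2$ this has variance $\gtrsim\tau^2$, because $\|I-\rho M\|\lesssim1/\tau$. Hence $\Omega\gtrsim n\tau I$.

The covariance matrix of the $nd$ entries of $X$ has trace $nd$ and norm $O(\tau)$. Each entry of $X^\top X-nI$ is therefore a sum $\sum_i\lambda_i(G_i^2-1)$, with independent standard normal $G_i$, $\max|\lambda_i|\lesssim\tau$ and $\sum\lambda_i^2\lesssim n\tau$. It has variance $O(n\tau)$, and a Chernoff bound gives
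$$\Pr\big(\|X^\top X/n-I\|>1/\Lambda\big)\lesssim e^{-cn/(\tau\Lambda^2)} .\tag{7}$$

By the Markov factorization and (4), the inverse of that covariance matrix also has norm $O(\tau)$. Thus, given the other columns of $X$, each column is Gaussian with covariance $\gtrsim I/\tau$. Its squared distance from their span stochastically dominates $c\,\chi^2_{n-d+1}/\tau$. The reciprocals of these squared distances are the diagonal entries of $(X^\top X)^{-1}$.

Given $X$, the OLS error is centred Gaussian with covariance $\lesssim\tau(X^\top X)^{-1}$. Its fourth moment is therefore at most polynomial in $n$. So is that of $X^\top\epsilon$. By Cauchy–Schwarz, the event in (7) contributes negligibly to both second moments. Off that event,
$$|w_{LS}-w^*|^2=(1+o(1))\,n^{-2}|X^\top\epsilon|^2 .$$
Taking expectations proves the proposition. ∎

The same facts show that the event
$$E_0=\{|w_{LS}-w^*|^2\le\Lambda^{3/2}\tau/n\}$$
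fails with probability $O(e^{-c\Lambda^{3/2}})$, and that
$$\mathbb E\big[(1+|w_{LS}-w^*|)^2;\,E_0^c\big]=o(1/n).\tag{8}$$

### A.2 Proof of Lemma 5.1

Given the chain, mark its steps independently. Step $t$ receives the mark $\ell_t=b$ with probability
$$a_b\mathbf 1_{Q_b}(z_t,z_{t+1})/\mu(z_t,z_{t+1}),$$
and with the remaining probability it is unmarked. Set $f_{\ell_t}=0$ on unmarked steps. The conditional mean of $f_{\ell_t}(z_t,z_{t+1})$ given the chain is $\phi(z_t,z_{t+1})$.

Let $\pi$ be the stationary density. From state $u$, the density of taking a step marked $b$ to state $v$ is $a_b\mathbf 1_{U_b}(u)\mathbf 1_{U'_b}(v)/\pi(u)$. Hence
$$\text{given }(z_1,\ell_1,\dots,z_t,\ell_t)\text{ with }\ell_t=b,\ \text{ the state }z_{t+1}\text{ is uniform on }U_b'.\tag{9}$$

Fix $b$. The chain is ergodic because $\mu>0$, so there are infinitely many times $t_1<t_2<\cdots$ marked $b$. Put $u_j=z_{t_j}$ and $v_j=z_{t_j+1}$. By (9) and the strong Markov property, the marked excursions
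$$\mathcal E_j=(z_t,\ell_t)_{t_{j-1}<t\le t_j},\qquad j\ge2,$$
are i.i.d. and independent of the initial segment.

In particular, $u_2,u_3,\dots$ are i.i.d. By the ergodic theorem, their empirical law converges to the law of $z_1$ given $\ell_1=b$, which is uniform on $U_b$. So $u_2,\dots,u_j,v_j$ are independent and uniform on their respective boxes.

For each $b$, define $V_{t_1}=f_b(u_1,v_1)$ and
$$V_{t_j}=\frac1{j-1}\sum_{i=2}^jf_b(u_i,v_j)\qquad(j\ge2).$$
Set $V_t=0$ on unmarked steps.

Permuting $\mathcal E_2,\dots,\mathcal E_j$ preserves the law of the marked chain and the event $\{t_j=t\}$. On that event it also preserves the multiset $\{z_1,\dots,z_t\}$ and the ordered future. For bounded $\mathcal F_t$-measurable $G$, the quantity $\mathbb E[G f_b(u_i,v_j);\,t_j=t]$ is therefore the same for all $2\le i\le j$. Averaging over $i$, then summing over $j$ and $b$, gives
$$\mathbb E[GV_t]=\mathbb E[Gf_{\ell_t}(z_t,z_{t+1})]=\mathbb E[G\phi(z_t,z_{t+1})].$$

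Since $\int f_b\,du=0$, the summands of $V_{t_j}$ are independent and centred given $v_j$. Thus $\mathbb EV_{t_j}^2\le\|f_b\|_\infty^2/(j-1)$ for $j\ge2$. Only indices $j<n$ can have $t_j<n$. Summing over those $j$ and over $b$ proves the bound on $\sum_{t<n}\mathbb EV_t^2$.

Finally, if $\int f_b\,dv=0$, then (9) shows that $V_t$ has mean zero given $(z_1,\ell_1,\dots,z_t,\ell_t)$. That history determines $V_s$ for all $s<t$, so the $V_t$ are orthogonal. Because $\mathcal D\subset\mathcal F_t$,
$$\Big\|\mathbb E\Big[\sum_{t<n}\phi(z_t,z_{t+1})\Big|\mathcal D\Big]\Big\|_2^2=\Big\|\mathbb E\Big[\sum_{t<n}V_t\Big|\mathcal D\Big]\Big\|_2^2\le\sum_{t<n}\mathbb EV_t^2 .\qquad∎$$

### A.3 Proof of Lemma 5.2

Let $h=\tau^{-1/2}/\Lambda$. Choose a smooth partition of unity $(\chi_b)$ of $\mathbb R^{2k}$, subordinate to the open cubes $Q_b$ of side $2h$ centred on $h\mathbb Z^{2k}$. Choose it so that derivatives of order $j\le2$ are $O(h^{-j})$. Each point lies in at most $4^k$ cubes.

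Keep only the cubes that meet
$$\mathcal G=\{(u,v):|u|\le\Lambda,\ |v-u|\le\Lambda\tau^{-1/2}\}.$$
Their number is $O\big((\Lambda/h)^k(\Lambda\tau^{-1/2}/h)^k\big)=O(\tau^{k/2}\Lambda^{4k})$. Up to an additive constant,
$$-2\log\mu(u,v)=|u|^2+(v-Nu)^\top(I-NN^\top)^{-1}(v-Nu).$$
On the retained cubes, (4) gives $|\nabla\log\mu|\lesssim\Lambda\sqrt\tau=1/h$ and $\|\nabla^2\log\mu\|\lesssim\tau\le h^{-2}$. So $\mu$ varies by a bounded factor on each of them.

Define
$$a_b=4^{-k}\inf_{Q_b}\mu,\qquad f_b=\mathcal L(\chi_b\mu)/a_b .$$
Then $\sum_ba_b\mathbf 1_{Q_b}\le\mu$ and $|f_b|\lesssim\Lambda^2$. Every term of $f_b$ is a $u$-derivative of a compactly supported function, so $\int f_b\,du=0$. In case (b) every term is also a $v$-derivative, so $\int f_b\,dv=0$.

The remainder is $\mathcal L\big((1-\sum_b\chi_b)\mu\big)/\mu$, with the sum over retained cubes. It vanishes in the interior of $\mathcal G$ and is everywhere $O\big((\Lambda+|u|+\sqrt\tau|v-u|)^2\big)$. Under $\mu$, both $u$ and $\sqrt\tau(v-u)$ are centred Gaussian vectors with bounded covariance. Hence $\mu(\mathcal G^c)\lesssim e^{-c\Lambda^2}$, and Cauchy–Schwarz bounds the $L^2(\mu)$ norm of the remainder by $1/n$. ∎

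### A.4 Proof of Theorem 5.3

Let $z_t=(x_t,\epsilon_t)$. The score of the ordered data is
$$s=X^\top C^{-1}\epsilon=x_1\epsilon_1+\sum_{t<n}\frac{(x_{t+1}-\rho x_t)(\epsilon_{t+1}-\rho\epsilon_t)}{1-\rho^2}.$$
Put $\mathcal I=\operatorname{Cov}(\mathbb E[s\mid\mathcal D])$. This matrix does not depend on $w^*$.

*Step 1: $R^*\ge\operatorname{tr}\mathcal I^{-1}$.* This is the van Trees argument [15]. By Jensen's inequality, we may assume that $\hat w$ is a symmetric function of the examples. We may also assume that it has finite risk. Give $w^*$ a smooth, compactly supported prior density $\lambda$ with finite Fisher information. For a unit vector $e$, integration by parts gives
$$\mathbb E\big[e^\top(\hat w-w^*)\cdot e^\top(s+\nabla\log\lambda(w^*))\big]=1 .$$
Given $w^*$, the estimator is $\mathcal D$-measurable, so $s$ can be replaced by $\mathbb E[s\mid\mathcal D]$. Cauchy–Schwarz then gives
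$$\mathbb E\big(e^\top(\hat w-w^*)\big)^2\ge\big(e^\top\mathcal Ie+\mathbb E(e^\top\nabla\log\lambda)^2\big)^{-1}.$$
Sum over an eigenbasis of $\mathcal I$, and dilate the prior so that its Fisher information tends to zero.

For ordered data the same argument applies with $\mathcal I$ replaced by
$$\operatorname{Cov}(s)=I+(n-1)\frac{(1-\rho)^2I+\rho(2I-M-M^\top)}{1-\rho^2}\lesssim nI .$$
This proves the bound of order $1/n$.

*Step 2: decomposition of the score.* Fix a unit vector $e$, and solve
$$p+\rho M^\top q=-\rho e,\qquad q+\rho Mp=-\rho e .$$
The solution has $p=-\rho(I-\rho^2M^\top M)^{-1}(I-\rho M^\top)e$. The two matrix factors have norms $O(\tau)$ and $O(1/\tau)$, so $p$ and $q$ are bounded.

For a transition $(x,\epsilon)\to(x',\epsilon')$, define
$$\varphi=\frac{p^\top(x-M^\top x')(\epsilon'-\rho\epsilon)+q^\top(x'-Mx)(\epsilon-\rho\epsilon')}{1-\rho^2}.$$
Expanding and using the equations for $p$ and $q$ gives
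$$\frac{e^\top(x'-\rho x)(\epsilon'-\rho\epsilon)}{1-\rho^2}=\varphi+(M^\top q)^\top x\,\epsilon+(e+Mp)^\top x'\epsilon' .$$
Therefore
$$e^\top s=(e+Mp+M^\top q)^\top X^\top\epsilon+\sum_{t<n}\varphi(z_t,z_{t+1})-(Mp)^\top x_1\epsilon_1-(M^\top q)^\top x_n\epsilon_n .\tag{10}$$

The pair density $\mu$ is the product of a feature factor and a noise factor. Differentiating these Gaussian factors shows that $\varphi=\mathcal L\mu/\mu$, where
$$\mathcal L=p^\top(I-M^\top M)\nabla_x\,\partial_{\epsilon'}+q^\top(I-MM^\top)\nabla_{x'}\,\partial_\epsilon .$$
This operator is of type (b) in Lemma 5.2.

*Step 3: projection.* The coordinates of $X^\top\epsilon$ are $\mathcal D$-measurable. By (10) and Lemmas 5.1 and 5.2, the squared $L^2$ distance from $\mathbb E[e^\top s\mid\mathcal D]$ to their span is $O(\tau^{m/2}\Lambda^{4m+5})$.

Moreover, $\mathbb E[s(X^\top\epsilon)^\top]=\mathbb E[X^\top X]=nI$. So the projection of $\mathbb E[e^\top s\mid\mathcal D]$ onto that span has squared norm $n^2e^\top\Omega^{-1}e$. By Pythagoras,
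$$\mathcal I\preceq n^2\Omega^{-1}+C_1\tau^{m/2}\Lambda^{4m+5}I .$$
Step 1 now gives the stated bound.

If $\theta<2/(m+2)$, the second term is negligible compared with $n^2\Omega^{-1}\asymp(n/\tau)I$. Proposition 4.1 then gives $R(w_{LS})/R^*\to1$. ∎

### A.5 Proofs of Theorem 4.3 and Proposition 4.4

*Theorem 4.3.* Assume that $R=R(\hat w)$ is finite. Averaging over the shuffle preserves linearity and does not increase the risk. We may therefore assume that the weight of $y_t$ depends only on $x_t$ and the multiset of features.

Fix a unit vector $e$ and write $e^\top\hat w=\sum_tc_ty_t$. Since the risk is bounded over all $w^*\in\mathbb R^d$, we have $\sum_tc_te^\top x_t=1$ almost surely. By (6),
$$\mathbb EW_1^2\le R,\qquad \sum_{t<n}\mathbb EW_{t+1}^2\lesssim\tau R .$$
By (5),
$$1=W_1e^\top x_1+\sum_{t<n}W_{t+1}\,e^\top(I-\rho M^\top)x_{t+1}+\frac\rho{\sqrt\tau}\sum_{t<n}W_{t+1}\,\varphi(x_t,x_{t+1}),$$
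where now $\varphi(x,x')=-\sqrt\tau\,e^\top(x-M^\top x')$.

For the feature chain, $\varphi=\mathcal L\mu/\mu$ with $\mathcal L=\sqrt\tau\,e^\top(I-M^\top M)\nabla_x$. This operator is of type (a). Also, $W_{t+1}$ is measurable with respect to the $\sigma$-field $\mathcal F_t$ of the feature chain.

Take expectations. Lemmas 5.1 and 5.2 let us replace $\varphi(x_t,x_{t+1})$ by $V_t$ plus a term of $L^2$ norm at most $1/n$. Cauchy–Schwarz then gives
$$1\lesssim\sqrt R+\sqrt{\tau R}\,\Big(\frac{\sqrt n}\tau+\sqrt{\frac{\tau^{d/2}\Lambda^{4d+5}}\tau}\Big),$$
which is the claim. ∎

*Proposition 4.4.* The shuffled list can be generated from the multiset and independent randomness. Condition on that randomness and on any used by the rule. The guess for the predecessor of $z_{t+1}$ is then $\mathcal F_t$-measurable.

Mark the chain $z_t=(x_t,\epsilon_t)$ as in A.2, using the cubes and constants of A.3. Given the chain, a step in $\mathcal G$ is marked with probability at least $c$. Steps outside $\mathcal G$ have expected number $o(1)$. So it suffices to count correct guesses on marked steps.

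Fix $b$ and $j\ge2$. The states $u_2,\dots,u_j$ are almost surely distinct, so permuting excursions gives
$$\Pr(t_j=t,\ \text{the guess equals }u_j)\le\Pr(t_j=t)/(j-1).$$
Sum over $t<n$, $j<n$ and $b$, allowing one correct guess for each first visit. The total is $O(\tau^{m/2}\Lambda^{4m+1})$. ∎

### A.6 Proof of Lemma 5.4

Let $z_t=(x_t,\epsilon_t)$, $v=w-w^*$ and $B_v(\xi,\eta)=(\xi,\eta-v^\top\xi)$, so that $\hat z_t(w)=B_vz_t$. For bounded $v$, both $B_v$ and its inverse are bounded, and $\det B_v=1$.

For a pair of times $J=(s,t)$ with $s<t$, write
$$|J|=t-s,\qquad g_J=\min(|J|,\tau),\qquad Y_J=(z_t-z_s)/r .$$
By (4), $\operatorname{Cov}(Y_J)\asymp(g_J/\beta)I$. Recall that $nr^{m+2}\le1$ for $r\in\mathcal R$.

(a) The Fourier transform of $\kappa_0$ is a positive multiple of $|k|^4e^{-|k|^2/2}$. Integrating it against the characteristic function of $B_vY_J$ gives
$$\mathbb E\kappa_0(B_vY_J)\asymp(1+g_J/\beta)^{-m/2-2}.$$
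Pairs with $|J|\le\tau$ contribute $O(n\beta)$, by comparison with an integral. The others contribute $O(n^2r^{m+4})$, and $n^2r^{m+4}\le nr^2\le n\beta$. If $\beta\ge1$, there are $\gtrsim n\beta$ pairs with $|J|\le\beta$, and each contributes at least a constant.

(b) Write $Y_J=(\xi,\eta)$. Its two parts are independent. Let $\sigma^2=\operatorname{Var}\eta$. Integrating over $\eta$ gives $\mathbb E\kappa_1(B_vY_J)=-H_Jv$, where
$$H_J=(1+\sigma^2)^{-3/2}\,\mathbb E\Big[\xi\xi^\top\exp\Big(-\frac{|\xi|^2}2-\frac{(v^\top\xi)^2}{2(1+\sigma^2)}\Big)\Big].$$
Since $g_J/\beta\gtrsim1$, this Gaussian integral gives $H_J\asymp(\beta/g_J)^{m/2+1}I$. Pairs with $|J|\le\tau$ sum to $\asymp nI$. The others sum to $O(n^2r^{m+2})=O(n)$. The last term of (3) has mean $-rnv$. Thus $H=n^{-1}\sum_JH_J+rI$ has the stated properties. ∎

### A.7 Proof of Lemma 5.5

We use the Fourier and conditional-variance method from the study of local times [16, 17]. Let $\kappa(z)=\int\hat\kappa(k)e^{ik^\top z}dk$ be real and even, with
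$$|\hat\kappa(k)|\lesssim|k|^2e^{-c|k|^2}.\tag{11}$$
We first prove
$$\operatorname{Var}\Big(\sum_J\kappa(Y_J)\Big)\lesssim n\beta+n^2r^m .\tag{12}$$

Take $J=(s,t)$ and $J'=(s',t')$ with $|J|\ge|J'|$. Abbreviate $Y=Y_J$, $Y'=Y_{J'}$, $g=g_J$ and $g'=g_{J'}$. Put
$$\delta=|s-s'|+|t-t'|,\qquad\Gamma=\mathbb E[YY'^\top],\qquad Q(k,l)=\operatorname{Var}(k^\top Y+l^\top Y').$$
Because $\hat\kappa$ is even,
$$\operatorname{Cov}(\kappa(Y),\kappa(Y'))=\iint\hat\kappa(k)\hat\kappa(l)\,e^{-\frac12\operatorname{Var}(k^\top Y)-\frac12\operatorname{Var}(l^\top Y')}\big(\cosh(k^\top\Gamma l)-1\big)\,dk\,dl .$$
Use $\cosh y-1\le\min(1,y^2)\cosh y$ and the symmetry $l\mapsto-l$ to obtain
$$|\operatorname{Cov}(\kappa(Y),\kappa(Y'))|\lesssim\iint|k|^2|l|^2\min\{1,\|\Gamma\|^2|k|^2|l|^2\}\,e^{-c|k|^2-Q(k,l)/2}\,dk\,dl .\tag{13}$$

Since $(t-t')+(s'-s)\ge0$, one of these two differences is at least $\delta/2$. If it is $t-t'$, then $t$ exceeds each of $s,s',t'$ by at least $\min(\delta/2,|J|)$. Conditioning on the chain up to the latest of those three times and using (4) gives
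$$\operatorname{Cov}(Y\mid Y')\gtrsim\frac{\min(\delta,g)}\beta I .\tag{14}$$
The other case follows by time reversal.

*Close pairs: $\delta<g/2$.* Here $g/2\le g'\le g$, so $B=\operatorname{Cov}(Y')^{-1}\Gamma^\top$ is bounded. By (14) and $\beta\le A$,
$$Q(k,l)=k^\top\operatorname{Cov}(Y\mid Y')k+(l+Bk)^\top\operatorname{Cov}(Y')(l+Bk)\gtrsim\delta|k|^2+\frac g\beta|l+Bk|^2 .$$
Also $g/\beta\gtrsim1+\delta$. Changing variables from $l$ to $l+Bk$ shows that (13) is
$$O\big((1+\delta)^{-m/2-2}(\beta/g)^{m/2}\big).$$
For each $J$ there are $O(1+\delta)$ choices of $J'$ with a given $\delta$. Close pairs therefore contribute at most a constant times
$$\sum_J(\beta/g_J)^{m/2}\le n\beta^{m/2}\sum_{g\le\tau}g^{-m/2}+n^2r^m .$$
For $m\ge3$ the first term is $O(n\beta)$. For $m=2$ it is at most $nr^2\tau(1+\log\tau)\le n^2r^2$.

*Other pairs: $\delta\ge g/2$.* Now (14) gives $Q\gtrsim(g/\beta)|k|^2$. Since $\operatorname{Var}(l^\top Y')\le2Q+2\operatorname{Var}(k^\top Y)$, we also have $Q\gtrsim(g'/\beta)|l|^2$. Hence (13) is at most a constant times
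$$\beta^{m+2}\,\|\Gamma_0\|^2\,(gg')^{-m/2-2},\qquad\Gamma_0=\beta\Gamma=\tau\,\mathbb E[(z_t-z_s)(z_{t'}-z_{s'})^\top].\tag{15}$$

Put $\Delta_i=z_{i+1}-z_i$. From $\mathbb E[z_iz_j^\top]=N^{i-j}$ for $i\ge j$ and $\|I-N\|\lesssim1/\tau$, we get
$$\|\mathbb Ez_iz_j^\top\|\le e^{-c|i-j|/\tau},\qquad\tau\|\mathbb Ez_i\Delta_j^\top\|\lesssim e^{-c|i-j|/\tau},\qquad\tau\|\mathbb E\Delta_i\Delta_j^\top\|\lesssim\mathbf 1_{i=j}+\tau^{-1}e^{-c|i-j|/\tau}.$$
Call $J$ long if $|J|>\tau$, and short otherwise. We sum (15) in three cases.

1. *Both are long.* The first estimate gives $\sum\|\Gamma_0\|^2\lesssim n^3\tau^3$. The contribution is at most a constant times
$$\beta^{m+2}n^3\tau^{-m-1}=\beta n^3r^{2m+2}\le An^2r^m .$$

2. *Only $J$ is long.* For each length $g'$, the second estimate gives $\sum\|\Gamma_0\|^2\lesssim n^2\tau g'^2$. The contribution is at most a constant times
$$\beta^{m+2}n^2\tau^{-m/2-1}\sum_{g'\le\tau}g'^{-m/2}\lesssim n^2r^m .$$

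3. *Both are short.* Fix the lengths $g'\le g$. The third estimate bounds $\|\Gamma_0\|$ by $O(gg'\tau^{-1}e^{-c|s-s'|/\tau})$, plus $O(g')$ in the $O(ng)$ positions where the time intervals overlap. Thus $\sum\|\Gamma_0\|^2\lesssim ngg'^2$. The contribution is at most a constant times
$$\beta^{m+2}n\sum_{g'\le g}g^{-m/2-1}g'^{-m/2}\lesssim n\beta .$$
The double series converges because $m\ge2$.

This proves (12).

To obtain uniformity in $w$, note that the $j$th coordinate of $\kappa_1$ has Fourier transform proportional to $k_jk_me^{-|k|^2/2}$. Composition with $B_v$ replaces $k$ by $B_v^{-\top}k$. Hence $\kappa_0\circ B_v$, the coordinates of $\kappa_1\circ B_v$, and all their $v$-derivatives of order at most $d$ are even and satisfy (11), uniformly for $|v|\le3$.

Apply (12) to each of them, and apply the Sobolev inequality
$$\sup_{|v|\le2}|G(v)|^2\lesssim\sum_{|\nu|\le d}\int_{|v|\le3}|\partial^\nu G(v)|^2\,dv$$
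to the centred sums. This bounds $T_r$ and the first term of $F_r$.

The last term of $F_r$, after centring, is $rX^\top\epsilon-r(X^\top X-nI)v$. By A.1, its supremum over $|v|\le2$ has second moment $O(r^2n\tau)=O(n\beta)$. ∎

### A.8 Proof of Theorem 5.6

We always have $|w_{TD}-w_{LS}|\le1$. By (8), it suffices to work on $E_0$. On that event, every iterate is within distance $2$ of $w^*$.

By Lemma 5.4(a), there are constants $0<a<1$ and $A\ge4$ such that, for $|w-w^*|\le2$,
$$\mathbb ET_r(w)\le n/2\ \text{ if }\beta<a,\qquad\mathbb ET_r(w)\ge2n\ \text{ if }A/4\le\beta\le A .$$
Call $r$ *small* if $\beta<a$ and *good* if $a\le\beta\le A$. Put $\eta_r=\beta/n+r^m$. Lemma 5.5 and Chebyshev's inequality give
$$\Pr\big(E_0,\ T_r(w_{LS})\ge n\big)\lesssim\eta_r\quad\text{for small }r,\tag{16}$$
$$\Pr\big(E_0,\ T_r(w_{LS})<n\big)\lesssim\eta_r\quad\text{if }A/4\le\beta\le A.\tag{17}$$
The supremum in Lemma 5.5 is what permits the data-dependent argument $w_{LS}$.

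*Case $0<\theta<2/(m+2)$.* Every $r\in\mathcal R$ is small. By (16) and the radius of $\mathcal W$,
$$\mathbb E\big[|w_{TD}-w_{LS}|^2;E_0\big]\lesssim\sum_{r\in\mathcal R}\eta_r\min\Big\{1,\frac{\Lambda^2}{nr^2}\Big\}\lesssim\frac{\Lambda^3}n=o(\tau/n).$$
Proposition 4.1 and the triangle inequality in $L^2$ give $R(w_{TD})=(1+o(1))R(w_{LS})$.

*Case $\theta\ge2/(m+2)$.* Put $\eta=n^{-1}+\tau^{-m/2}$. Since the grid is geometric, the sum of $\eta_r$ over all $r$ with $\beta\le A$ is $O(\eta)$. By (16), selecting a small bandwidth contributes $O(\eta)$ to the risk.

Suppose the grid contains a bandwidth with $A/4\le\beta\le A$. By (17), selecting a bandwidth with $\beta>A$, or selecting none, also contributes $O(\eta)$.

Suppose it contains no such bandwidth. The smallest value of $\beta$ on the grid tends to zero, and consecutive values differ by a factor of $4$, so every grid point has $\beta<A/4$. For large $n$ this forces $\theta=2/(m+2)$. Returning OLS then contributes $O(\tau/n)=O(\tau^{-m/2})$.

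It remains to treat the boundedly many good bandwidths. Fix one. On $E_0$, the radius of $\mathcal W$ is at least $\min\{1,\Lambda\sqrt{\tau/(An)}\}\ge|w_{LS}-w^*|$. So $w^*\in\mathcal W$, and projection does not increase the distance to $w^*$.

Let $\Xi_r=\sup_{|w-w^*|\le2}|F_r(w)-\mathbb EF_r(w)|$. By (3) and Lemma 5.4(b), the iterates satisfy
$$|w_{j+1}-w^*|\le\Big\|I-\frac{H(w_j)}\Lambda\Big\|\,|w_j-w^*|+\frac{\Xi_r}{n\Lambda}\le\Big(1-\frac c\Lambda\Big)|w_j-w^*|+\frac{\Xi_r}{n\Lambda}.$$
After $\lceil\Lambda^3\rceil$ steps,
$$|w_{TD}-w^*|\le e^{-c\Lambda^2}+\frac{\Xi_r}{cn}.$$
Lemma 5.5 gives $\mathbb E\Xi_r^2\lesssim n^2\eta$. Summing over the good bandwidths proves $R(w_{TD})\lesssim\eta$. ∎
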